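# Few Half-spaces Suffice: Intersections of Low Rank on the Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take any number of half-spaces in $n$ dimensions whose normal vectors lie in a $k$-dimensional subspace. We show that their intersection agrees, on all but an $\epsilon$ fraction of the hypercube, with the intersection of $(2k/\epsilon)^{O(k^2\log 2k)}$ of them. Nothing is assumed about the weights, and the bound is independent of $n$. For every fixed $k$ this gives an algorithm that learns such concepts from membership queries in time polynomial in $n$ and $1/\epsilon$. The proof also improves the exponent in a Littlewood–Offord inequality of Fox, Kwan and Spink [9] from $1/(k2^{k-1})$ to $\Omega(1/(k^2\log 2k))$.

## 1 Introduction

This paper is about intersections of half-spaces when the examples are vertices of the hypercube $\{-1,1\}^n$. Call the dimension of the span of the normal vectors the *rank* of the intersection. Following Blum and Kannan [2], Vempala [19] argued that the rank measures the difficulty of such a concept better than the number of half-spaces does. His algorithm, for non-concentrated distributions on the ball, finds the span of the normals, replaces the dual cone by a grid, and prunes the grid greedily. For fixed rank the grid has $poly(1/\epsilon)$ vectors, however many half-spaces the target has. He left learning on the hypercube open. We ask a question that comes before any algorithm.

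*On the hypercube, does the rank limit the number of half-spaces that matter?*

There are reasons to doubt it. The half-spaces $x_1+x_2+\eta x_3\le 0$ and $x_1+x_2-\eta x_3\le 0$ make an arbitrarily small angle and disagree on half of the cube, so a grid of fixed angular resolution is of no use. Single half-spaces can be rounded with error $\delta$ to a family of about $\delta^{-k}$, but the sum of so many errors is too large. Already in rank 2, an exact description can need $2^{\Omega(n)}$ half-spaces. And if the bits are independent but heavily biased, the answer is no (Section 2.8).

The known positive results are of two kinds. In Gaussian space, approximation by few half-spaces has been studied in [6, 7]. On the cube, the bounds depend on the number $l$ of half-spaces. Kane [15], improving on [16], learns from random examples in time $n^{O(\log l/\epsilon^2)}$. Alman, Patel and Servedio [1] take time $poly(2^{\sqrt n(\log n)^{O(l)}},1/\epsilon)$ under any distribution. With membership queries, Gopalan, Klivans and Meka [12] take time $(nl/\epsilon)^{O(l)}$. The nearest Boolean analogue of our question is DNF sparsification [13], where width plays the part of rank.

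We show that the answer is yes, with polynomial dependence on $\epsilon$. There are three main results.

- **Few half-spaces.** In an intersection of rank $k$, one can discard all but $(2k/\epsilon)^{O(k^2\log 2k)}$ half-spaces and change the concept on at most an $\epsilon$ fraction of the cube. The exponent of $1/\epsilon$ must be at least $(k-1)/2$. We know of no earlier bound independent of $n$ and $l$.
- **Polynomial time.** For fixed rank, the concept can be learned with membership queries in time $poly(n,1/\epsilon)$. For intersections, this replaces the number of half-spaces in [12] by the rank. It appears to be new even for rank 2.
- **Convex position.** A random signed sum of vectors in $\mathbf R^k$, with largest point probability $\rho$, lands in a given set in convex position with probability at most $20\rho^{\Omega(1/(k^2\log 2k))}$. The previous bound was $O_k(\rho^{1/(k2^{k-1})})$ [9, Theorem 1.9(2)]. Grebennikov and Kwan [14] obtained sharp bounds in terms of the number of vectors, and they rely on that inequality when $\rho$ is very small.

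Here is the idea. Suppose greedy pruning gets stuck: many negative points remain, but each half-space cuts off very few. After some thinning we have a dense set in which each point $x$ is cut off by exactly one half-space, with normal $w(x)$. Divide the coordinates into $m$ blocks. From any one block of $x$ we can generate a symmetrically distributed vector that has positive inner product with $w(x)$ nine times out of ten. So every block carries a constant amount of information about $w(x)$. This stays true when $w(x)$ is rounded to one of $(2k)^{O(k)}$ suitable cones. But the rounded normal has only $O(k\log 2k)$ bits, and many more than that number of nearly independent blocks cannot all be informed about it.

The rest of this section fixes notation and describes the learning algorithm. Sections 2.1–2.3 supply the three ingredients of the argument above, and Section 2.4 combines them. Section 2.5 analyzes pruning. Sections 2.6 and 2.7 treat learning, and Section 2.8 gives the lower bounds.

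### 1.1 Preliminaries

Let $\mu$ be the uniform probability measure on $\Omega=\{-1,1\}^n$. For $J\subseteq[n]$, write $x_J$ for the restriction of $x$ to $J$. Fix a $k\times n$ matrix $A$, with $k\ge1$, and let $V$ be its row space. The target is

$$P=\bigcap_i\{x\in\mathbf R^n: w_i\cdot x\le t_i\},\qquad w_i\in V .$$

The family of half-spaces may be infinite. On the cube, these concepts are exactly the sets $\{x:Ax\in K\}$ with $K\subseteq\mathbf R^k$ convex.

A *cap* is a set $\{x:w\cdot x>t\}$ with normal $w\in V$. A set $B\subseteq\Omega$ is *split* by caps $C_1,C_2,\ldots$ if each point of $B$ lies in exactly one of them. The sets $B\cap C_i$ are then its *cells*, and $w(x)$ denotes the normal of the cap containing $x$. Note that

$$w(x)\cdot(x-x')>0\quad\text{whenever } x,x'\in B \text{ lie in different cells.}\tag{1}$$

Entropy $H$ and mutual information $I$ use natural logarithms. We need two standard facts.

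**Fact 1** (the $\epsilon$-net theorem, see [3]) *Fix a distribution and a family of sets of VC-dimension at most $d$. With probability at least $0.99$, a random sample of size $O((d/\eta)\log(2/\eta))$ meets every set in the family whose probability exceeds $\eta$.*

Caps have VC-dimension at most $k+1$. Homogeneous half-spaces in $\mathbf R^k$ have VC-dimension $k$, and any fixed Boolean combination of $h$ of them has VC-dimension $O(kh\log 2h)$.

**Fact 2** (small-set expansion, see [18, Chapter 9]) *Let $x$ be uniform in $\Omega$, and obtain $x'$ by resampling each coordinate independently with probability $\tau$. For every $S\subseteq\Omega$,*

$$\Pr[x\in S,\ x'\in S]\le\mu(S)^{2/(2-\tau)}\le\mu(S)^{1+\tau/2}.$$

### 1.2 The Algorithm

The algorithm is given $n$, $k\le n$ and $\epsilon$, and it may query the indicator function $f$ of $P$ at any vertex. It does not know $V$. For prefixes $u,u'\in\{-1,1\}^i$, put

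$$d_i(u,u')=\Pr_v[f(u,v)\ne f(u',v)],$$

where $v$ is a uniform suffix of length $n-i$. The parameters $s$ and $\gamma$ are set in Section 2.6.

1. **Draw prefixes.** For $i=0,\ldots,n$, draw a list $R_i$ of $s$ independent uniform prefixes of length $i$. Repeated entries count as distinct.

2. **Measure distances.** For $i=1,\ldots,n$, the *left list* consists of the $2s$ extensions $(u,\pm1)$ with $u\in R_{i-1}$. The *right list* consists of two copies of each entry of $R_i$. Estimate $d_i$ between all left and right entries by querying random suffixes. Use enough suffixes that, for each $i$, all estimates are within $\gamma$ with probability at least $1-\gamma$.

3. **Match.** For each $i$, find a perfect matching between the two lists with the least total estimated distance.

4. **Output a branching program.** Fix a random entry $u_0$ of $R_0$. On input $x$, let $u_i\in R_i$ be the entry matched to $(u_{i-1},x_i)$, for $i=1,\ldots,n$. Label $x$ with $f(u_n)$. The values of $f$ on $R_n$ are queried and stored in advance.

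Building a branching program from representative prefixes is the method of [12]. Our representatives will cover only most of the prefixes. The matching makes up for this by keeping the state of the program uniformly distributed.

## 2 Analysis

Throughout, $0<\epsilon<1$, and $q=O(k^2\log 2k)$ is an integer depending only on $k$, defined in Section 2.4.

**Theorem 1** *Let $P$ be an intersection of half-spaces of rank at most $k$. There is a subfamily of at most $(160q/\epsilon)^q$ of these half-spaces whose intersection $Q$ satisfies $\mu(Q\setminus P)\le\epsilon$.*

**Theorem 2** *For every such $P$, the algorithm of Section 1.2 runs in time $(2n/\epsilon)^{O(k^3\log 2k)}$. With probability at least $0.9$, its output has error at most $\epsilon$ under $\mu$.*

If a distribution gives each vertex probability at most $p2^{-n}$, both theorems apply to it after replacing $\epsilon$ by $\epsilon/p$. No lower bound on the probabilities is needed.

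### 2.1 Rounding the normals

The first lemma takes the place of the grid. It is a form of the container lemma of Braverman, Kol, Moran and Saxena [4], and uses Clarkson's random sampling method [5]. We include a proof because the dependence on $k$ matters.

**Lemma 1** *There is a number $M\ge2$ depending only on $k$, with $M=(2k)^{O(k)}$, such that the following holds. Let $\beta$ be a finitely supported distribution on $\mathbf R^n$ that is invariant under $b\mapsto-b$. Then there is a family $\mathcal F$ of at most $M$ subsets of $\mathbf R^n$, each of $\beta$-measure at most $0.6$, such that for every $w\in V$ the set $\{b:w\cdot b>0\}$ is contained in a member of $\mathcal F$.*

**Proof.** If $w=A^T\xi$ then $w\cdot b=\xi\cdot Ab$. So we may replace $b$ by $Ab$ and assume that both $w$ and $b$ range over $\mathbf R^k$.

For a cone $\Delta$ generated by $v_1,\ldots,v_k$, let

$$F(\Delta)=\{b: v_i\cdot b>0\text{ for some }i\}.$$

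If $w\in\Delta$, then $\{b:w\cdot b>0\}\subseteq F(\Delta)$. Say that $b$ *crosses* $\Delta$ if both $b$ and $-b$ lie in $F(\Delta)$. The vectors crossing $\Delta$ form a fixed Boolean combination of $2k$ homogeneous half-spaces.

By Fact 1 there is a set $R$ of $O(k^2\log 2k)$ nonzero vectors with the following property: if no vector of $R$ crosses $\Delta$, then a random $b$ crosses it with probability at most $0.2$. For such a cone, symmetry gives

$$2\beta(F(\Delta))=\beta(F(\Delta))+\beta(-F(\Delta))\le 1+0.2 .$$

It remains to cover $\mathbf R^k$ with few such cones. Add a basis to $R$. The hyperplanes $b^\perp$, $b\in R$, then divide $\mathbf R^k$ into pointed cones. Choose a vector in the relative interior of every nonzero face of this arrangement. For each chain of closed faces $\{0\}=G_0\subset G_1\subset\cdots\subset G_k$ with $\dim G_i=i$, take the cone generated by the $k$ chosen vectors. These cones form a barycentric subdivision, so they cover $\mathbf R^k$. Each lies inside its $G_k$, so no vector of $R$ crosses it.

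To count the chains, note that the span of $G_{i-1}$ is the intersection of the span of $G_i$ with one of the hyperplanes. Thus there are at most $|R|^k$ sequences of spans. Given $G_{i-1}$ and the span of $G_i$, there are at most two choices for $G_i$. Hence there are at most $(2|R|)^k=(2k)^{O(k)}$ chains. $\square$

### 2.2 Making the blocks nearly independent

Independent random variables together hold at most $H(Z)$ information about any $Z$, in the sense that their mutual informations with $Z$ sum to at most $H(Z)$. The blocks of a random point of a dense set need not behave this way. They do, up to a factor of 2, after we pass to a suitable subset. The extremal choice below is in the spirit of the density-restoring arguments of [11].

**Lemma 2** *Let $J_1,\ldots,J_m$ partition $[n]$, and let $B\subseteq\Omega$ be nonempty. There is a set $B'\subseteq B$ with $\mu(B')\ge\mu(B)^2$ such that, for $x$ uniform in $B'$ and every function $Z=Z(x)$,*

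$$\sum_{j=1}^m I(x_{J_j};Z)\le 2H(Z).$$

**Proof.** For nonempty $S\subseteq\Omega$ and $x$ uniform in $S$, put

$$D(S)=\ln\frac1{\mu(S)}=n\ln2-H(x),\qquad D_j(S)=|J_j|\ln2-H(x_{J_j}).$$

Each $D_j$ is nonnegative, and $\sum_jD_j\le D$ by subadditivity of entropy. Let $B'$ maximize $\Phi=\sum_jD_j-2D$ among the nonempty subsets of $B$. Then

$$-2D(B)\le\Phi(B)\le\Phi(B')\le-D(B'),$$

which gives $\mu(B')\ge\mu(B)^2$.

Now partition $B'$ into the level sets of $Z$, and average over them with weights proportional to their sizes. The average of $D$ is $D(B')+H(Z)$. The average of $D_j$ is $D_j(B')+I(x_{J_j};Z)$. The average of $\Phi$ is at most $\Phi(B')$ by maximality, and this is the stated inequality. $\square$

### 2.3 What one block knows

Let $B$ be split by caps, and let $J\subseteq[n]$. Take $x$ uniform in the whole cube and resample the coordinates in $J$ to get $x'$. Let $\theta_B(J)$ be the probability that $x$ and $x'$ belong to one and the same cell of $B$.

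When this probability is small, the block $J$ alone can predict the sign of $w(x)$ on a symmetric random vector. The proof is a version of dependent random choice [10].

**Lemma 3** *There is an absolute constant $c$ such that the following holds for all integers $r\ge ck$. Let $B$ be split by caps, with $\mu(B)=\alpha>0$, and suppose that*

$$\theta_B(J)\le\frac1r\left(\frac{\alpha}{100}\right)^{2r}.$$

*Then a uniform $x\in B$ can be coupled with a finitely supported random vector $b$ so that*

*(i) given $x_J$, the vector $b$ is independent of $x$;*

*(ii) $b$ and $-b$ have the same distribution;*

*(iii) $\Pr[w(x)\cdot b>0]\ge0.9$.*

**Proof.** Put $\eta=0.01$. Write points as $(y,z)$, where $y$ is the part in $J$. Consider this experiment.

- Choose $x=(y,z_0)$ uniformly in $B$.
- Choose $z_1,\ldots,z_r$ independently and uniformly from $\{z:(y,z)\in B\}$. Let $\mathbf z=(z_1,\ldots,z_r)$.
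- Choose $y'$, with fresh randomness, from the conditional distribution of $y$ given $\mathbf z$.

Set $b=(y-y',0)$. The pair $(\mathbf z,y')$ is generated from $y$ alone, so (i) holds. Given $\mathbf z$, the variables $y$ and $y'$ are independent and identically distributed. This proves (ii), and also shows that $(y',z_i)\in B$ for $i=1,\ldots,r$.

For (iii), we first show that $(y,z_i)$ and $(y',z_i)$ usually lie in different cells. Let $a(y)$ be the fraction of all $z$ with $(y,z)\in B$. Relative to the uniform measure, $(y,\mathbf z)$ has density

$$g(y,\mathbf z)=\frac{1}{\alpha\,a(y)^{r-1}}$$

if all the points $(y,z_i)$ lie in $B$, and density zero otherwise. Let $g(\mathbf z)$ be the density of $\mathbf z$. The triple $(y,y',\mathbf z)$ then has density $g(y,\mathbf z)g(y',\mathbf z)/g(\mathbf z)$.

A random variable falls where its own density is below $\eta$ with probability at most $\eta$. The density of $y$, and of $y'$, is $a(\cdot)/\alpha$. So, except with probability $3\eta$,

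$$a(y)\ge\eta\alpha,\qquad a(y')\ge\eta\alpha,\qquad g(\mathbf z)\ge\eta .$$

Where these inequalities hold, the density of the triple is at most $\eta(\eta\alpha)^{-2r}$.

Let $E$ be the event that $(y,z_i)$ and $(y',z_i)$ share a cell for some $1\le i\le r$. Under the uniform measure on triples, $E$ has probability at most $r\theta_B(J)\le(\eta\alpha)^{2r}$. In our experiment it therefore has probability at most $3\eta+\eta$. By (1), with probability at least $1-4\eta$,

$$w(y,z_i)\cdot b>0\qquad\text{for }i=1,\ldots,r.\tag{2}$$

Finally, condition on $y$. The vectors $w(y,z_i)$, $0\le i\le r$, are independent and identically distributed in $V$. Apply Fact 1 to the sets $\{w\in V:w\cdot v\le0\}$, $v\in\mathbf R^n$. If $c$ is large enough then, except with probability $\eta$, every such set that misses $w(y,z_1),\ldots,w(y,z_r)$ has probability at most $\eta$. This holds for all $v$ at once, so under (2) it applies to $v=b$. Since $z_0$ is independent of $(\mathbf z,y')$ given $y$,

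$$\Pr[w(y,z_0)\cdot b\le0]\le4\eta+\eta+\eta<0.1 .\qquad\square$$

### 2.4 Sets with small cells

Let $m=\lceil12\ln M\rceil=O(k\log 2k)$. Choose an integer $r=O(k)$ with $r\ge ck$ and $rm\le16^r$, and define

$$q=8rm=O(k^2\log 2k).$$

**Lemma 4** *If $B$ is split by caps and every cell has measure at most $\delta$, then $\mu(B)\le20\,\delta^{1/q}$.*

**Proof.** Assume $B$ is nonempty. Assign each coordinate independently and uniformly to one of $m$ blocks $J_1,\ldots,J_m$. Apply Fact 2 with $\tau=1/m$ to each cell. For every $j$ this gives

$$\mathbf E\,\theta_B(J_j)\le\sum_{\text{cells }S}\mu(S)^{1+1/(2m)}\le\delta^{1/(2m)}.$$

Fix a partition for which $\sum_j\theta_B(J_j)\le m\delta^{1/(2m)}$. Take $B'$ from Lemma 2, and put $\alpha=\mu(B')$. The same caps split $B'$, and $\theta_{B'}\le\theta_B$. We claim that

$$m\delta^{1/(2m)}>\frac1r\left(\frac{\alpha}{100}\right)^{2r}.\tag{3}$$

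Suppose not. Then Lemma 3 applies to $B'$ and to each block. It gives vectors $b_1,\ldots,b_m$, each coupled with a uniform $x\in B'$. Let $\beta$ be the average of their distributions, which is symmetric, and take $\mathcal F$ from Lemma 1. For each $x\in B'$, fix a set $Z(x)\in\mathcal F$ containing $\{b:w(x)\cdot b>0\}$.

By (iii), $\Pr[b_j\in Z]\ge0.9$ for every $j$. Let $\tilde b_j$ have the distribution of $b_j$ and be independent of $x$. Then

$$\frac1m\sum_j\Pr[\tilde b_j\in Z]=\mathbf E\,\beta(Z)\le0.6 .$$

So the total variation distance between $(b_j,Z)$ and $(\tilde b_j,Z)$ is at least $0.3$ on average over $j$. Pinsker's inequality and the Cauchy–Schwarz inequality give

$$\sum_jI(b_j;Z)\ge2m(0.3)^2=0.18\,m>2\ln M .$$

On the other hand, (i) and the data processing inequality give $I(b_j;Z)\le I(x_{J_j};Z)$. By Lemma 2 the sum is therefore at most $2H(Z)\le2\ln M$. This contradiction proves (3).

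From (3) we get $\alpha<100(rm)^{1/(2r)}\delta^{1/(4rm)}\le400\,\delta^{2/q}$. Since $\mu(B)\le\sqrt\alpha$, the lemma follows. $\square$

A set is in *convex position* if none of its points is a convex combination of the others.

**Corollary 3** *Let $a_1,\ldots,a_n\in\mathbf R^k$, let $X=\sum_ix_ia_i$ with $x$ uniform in $\Omega$, and put $\rho=\max_u\Pr[X=u]$. If $S\subseteq\mathbf R^k$ is in convex position, then*

$$\Pr[X\in S]\le20\,\rho^{1/q}.$$

**Proof.** Let $A$ have columns $a_i$, and let $B=\{x\in\Omega:Ax\in S\}$. Each point of the finite set $AB$ can be strictly separated from the others by a hyperplane. So $B$ is split by caps, and each cell consists of the vertices with one given image under $A$. Apply Lemma 4 with $\delta=\rho$. $\square$

### 2.5 Pruning the half-spaces

We next allow the caps to overlap.

**Theorem 4** *Suppose $U\subseteq\Omega$ is covered by a family $\mathcal C$ of caps, and $\mu(U\cap C)\le\delta$ for every $C\in\mathcal C$. Then $\mu(U)\le160\,q\,\delta^{1/q}$.*

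**Proof.** Put $\delta_i=2^{-i}\delta$. We construct sets $U=U_0\supseteq U_1\supseteq\cdots$ with $\mu(U_i\cap C)\le\delta_i$ for all $C\in\mathcal C$.

Given $U_i$, choose caps $C_1,\ldots,C_h$ from $\mathcal C$ one at a time, for as long as some cap covers a new part of $U_i$ of measure greater than $\delta_i/2$. Let $E_i$ be the part of $U_i$ that they cover. Then $U_{i+1}=U_i\setminus E_i$ has the required property.

To bound $\mu(E_i)$, observe that

$$\sum_{t=1}^h\mu(E_i\cap C_t)\le h\delta_i\le2\mu(E_i).$$

Every point of $E_i$ lies in at least one chosen cap, and on average in at most two. Hence at least half of $E_i$ lies in one or two of them.

Keep each chosen cap independently with probability $1/2$. A point in one or two chosen caps lies in exactly one kept cap with probability $1/2$. So, for some outcome, the points of $E_i$ in exactly one kept cap form a set of measure at least $\mu(E_i)/4$. This set is split by the kept caps, and its cells have measure at most $\delta_i$. Lemma 4 gives $\mu(E_i)\le80\,\delta_i^{1/q}$.

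Since $\mathcal C$ covers $U$, the set $U_i$ is empty once $\delta_i<2^{-n}$. Using $1-2^{-1/q}\ge1/(2q)$, we conclude that

$$\mu(U)=\sum_i\mu(E_i)\le\frac{80\,\delta^{1/q}}{1-2^{-1/q}}\le160\,q\,\delta^{1/q}.\qquad\square$$

**Proof of Theorem 1.** Put $\delta=(\epsilon/(160q))^q$, and start with $U=\Omega\setminus P$. While one of the given half-spaces excludes a part of $U$ of measure greater than $\delta$, select that half-space and delete that part from $U$. This happens at most $1/\delta$ times.

At the end, $U$ is the set of vertices in $Q\setminus P$. The complements of the given half-spaces are caps that cover $U$, and each meets $U$ in measure at most $\delta$. By Theorem 4, $\mu(U)\le\epsilon$. $\square$

### 2.6 Learning with queries

Theorem 1 implies that most prefixes fall into a small number of classes.

**Lemma 5** *For every $0<\gamma<1$ there is a $W=(2k/\gamma)^{O(kq)}$ with the following property. For each $i$, the set $\{-1,1\}^i$ can be partitioned into an exceptional set of measure at most $\gamma$ and at most $W$ classes of $d_i$-diameter at most $3\gamma$.*

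**Proof.** Apply Theorem 1 with error $\gamma^2$. It gives at most $N=\lceil(160q/\gamma^2)^q\rceil$ half-spaces; let $f'$ be the indicator of their intersection. Call $u$ exceptional if $\Pr_v[f(u,v)\ne f'(u,v)]>\gamma$. By Markov's inequality, these prefixes have measure at most $\gamma$.

Write one of the selected half-spaces as $w'\cdot u+w''\cdot v\le t$, and let $\phi(u)$ be the probability over $v$ that this inequality holds. These events are nested as $u$ varies. So the half-space gives different labels to $(u,v)$ and $(u',v)$ with probability exactly $|\phi(u)-\phi(u')|$.

Put two non-exceptional prefixes in the same class if they have the same value of $\lfloor N\phi/\gamma\rfloor$ for each selected half-space. Then $f'$ distinguishes them on at most a $\gamma$ fraction of the suffixes, and $f$ on at most a $3\gamma$ fraction.

Each $\lfloor N\phi(u)/\gamma\rfloor$ is a monotone function of $w'\cdot u$. It is therefore determined by the position of $u$ relative to at most $N/\gamma$ parallel hyperplanes, which we choose to avoid all prefixes. Altogether there are at most $N^2/\gamma$ hyperplanes, and their normals span at most $k$ dimensions. They create at most $W=(N^2/\gamma+1)^k$ regions. $\square$

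**Proof of Theorem 2.** Take $\gamma=\epsilon/(80n)$ and $s=\lceil(W+1)/\gamma^2\rceil$. The running time is polynomial in $n$, $s$ and $1/\gamma$, which is the stated bound.

Let $c_i$ be the average true distance between matched entries at level $i$. Consider one of the at most $W+1$ parts in Lemma 5, and let $\pi$ be its measure. The fraction of the left list in this part is an average of $s$ independent variables in $[0,1]$ with mean $\pi$, so its variance is at most $\pi/s$. The same holds for the right list. The expected absolute difference between the two fractions is thus at most $2\sqrt{\pi/s}$.

Match as many entries as possible within parts, and match the rest arbitrarily. The fraction matched arbitrarily is half the sum of these differences. Its expectation is at most

$$\sum_{\text{parts}}\sqrt{\pi/s}\le\sqrt{(W+1)/s}\le\gamma .$$

The expected fraction of exceptional left entries is at most $\gamma$, and all remaining pairs have distance at most $3\gamma$. So the best matching has expected average distance at most $5\gamma$. Using estimated distances adds at most $2\gamma$, and the chance that an estimate fails adds at most $\gamma$. Hence $\mathbf E\,c_i\le8\gamma$.

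Now fix the lists and matchings, and let $u_0$ and $x$ be uniform. By induction, $(u_{i-1},x_i)$ is uniform in the left list and $u_i$ is uniform in $R_i$. This pair of entries is independent of $x_{>i}=(x_{i+1},\ldots,x_n)$. Therefore

$$\Pr\big[f(u_{i-1},x_i,x_{>i})\ne f(u_i,x_{>i})\big]=c_i .$$

These steps lead from $f(x)$ to $f(u_n)$, so the error, averaged over $u_0$, is at most $\sum_ic_i$. The expected error of the output is at most $8n\gamma=\epsilon/10$, and Markov's inequality completes the proof. $\square$

### 2.7 Learning from random examples

Concepts of rank 2 have VC-dimension $2^{\Omega(n)}$ on the cube (Section 2.8). Under the uniform distribution, far fewer examples are needed.

**Corollary 5** *Each of the following learners has error at most $\epsilon$ with probability at least $0.9$.*

*(a) If $V$ is known, draw $(2k/\epsilon)^{O(q)}$ uniform examples and output $\mathrm{conv}(S)+V^\perp$, where $S$ is the set of positive examples.*

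*(b) If $V$ is unknown, draw $n(2k/\epsilon)^{O(q)}$ uniform examples and output an intersection of at most $N=\lceil(320q/\epsilon)^q\rceil$ half-spaces that makes the fewest mistakes on them.*

**Proof.** (a) Put $\delta=(\epsilon/(160q))^q$. By Fact 1, with probability at least $0.99$, the set $S$ meets every cap $C$ with $\mu(P\cap C)>\delta$. The output is contained in $P$. Each positive vertex outside it lies in a cap that misses $S$. Apply Theorem 4 to the set of these vertices.

(b) By Theorem 1, some intersection of at most $N$ half-spaces has error at most $\epsilon/2$. Such intersections have VC-dimension $O(nN\log 2N)$. So, with probability at least $0.9$, a sample of size $O(\epsilon^{-2}nN\log 2N)$ estimates all their errors to within $\epsilon/4$. $\square$

The learner in (b) is not efficient. For fixed $\epsilon$, a small change in Kane's argument [15] gives an efficient one. This part does not use Theorem 1.

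**Proposition 6** *An intersection of rank at most $k$ has average sensitivity $O(\sqrt{kn})$. It can be learned from uniform examples in time $n^{O(k/\epsilon^2)}$.*

**Proof.** Cover the negative vertices by a finite ordered list of caps disjoint from $P$. For negative $x$, let $\sigma(x)\in\{-1,1\}^n$ be the sign vector of the normal of the first cap containing $x$, with $\mathrm{sign}(0)=1$. For positive $x$, let $\sigma(x)=0$.

Consider an edge $x^+x^-$ in direction $i$, where $x^\pm_i=\pm1$. If exactly one end is negative, then $\sigma_i(x^+)-\sigma_i(x^-)=1$. Otherwise this difference is nonnegative. Indeed, if $\sigma_i(x^+)=-1$ and $\sigma_i(x^-)=1$, then each end lies in the first cap of the other. The two first caps would be equal, which is impossible.

Summing over edges, the average sensitivity is at most $2\,\mathbf E[\sigma(x)\cdot x]$. The sign vectors of $V$ form a class of VC-dimension at most $k$ on $[n]$. Dudley's bound [8] therefore gives $\mathbf E\max_{w\in V}|\mathrm{sign}(w)\cdot x|=O(\sqrt{kn})$.

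Negating or identifying variables does not raise the rank. So the reduction in [15, proof of Corollary 4] bounds the noise sensitivity at rate $\tau$ by $O(\sqrt{k\tau})$. The Fourier weight above degree $O(k/\epsilon^2)$ is then at most $\epsilon/2$, and the low-degree algorithm applies as in [16]. $\square$

### 2.8 Lower bounds

The examples come from lattice points on a paraboloid. The planar case is familiar from the study of projections of 0/1-polytopes [17].

Let $k\ge2$, let $T\ge2$ be a power of two, and let $T'$ be the power of two in $[kT^2,2kT^2)$. Use disjoint groups of bits to write $u\in\{0,\ldots,T-1\}^{k-1}$ and $t\in\{0,\ldots,T'-1\}$ in binary. Then $(u,t)$ is an affine function of $x$, and

$$P=\{t\ge|u|^2+1\}$$

is an intersection of half-spaces of rank $k$.

Mark the points $(u,|u|^2)$ for which all coordinates of $u$ are even. They are negative, and the midpoint of any two of them lies in $P$. So a half-space containing $P$ excludes at most one of them. There are $(T/2)^{k-1}$ marked points, of total measure $2^{1-k}/T'$. For $\epsilon=2^{-k}/T'$, a subfamily as in Theorem 1 must therefore have at least

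$$\tfrac12(T/2)^{k-1}=\Omega_k\big(\epsilon^{-(k-1)/2}\big)$$

members. For $k=2$ there are $\Omega(2^{n/3})$ marked points. They are in convex position, so concepts of rank 2 shatter them.

The paraboloid $t=|u|^2$ has probability $1/T'$, while each point has probability $\rho=1/(T^{k-1}T')$. Hence the exponent in Corollary 3 cannot exceed $2/(k+1)$.

Finally, Theorem 1 fails for general product distributions. Let each $x_i$ equal $1$ with probability $1/n$, put $(u,t)=\sum_{i:x_i=1}(2i,4i^2)$, and let $P=\{t\ge u^2+1\}$. The $n$ vertices with a single $+1$ are negative, and each has probability at least $1/(en)$. As before, a half-space containing $P$ excludes at most one of them. So error $1/(2e)$ requires $n/2$ half-spaces, although the rank is 2.

### 2.9 Open problems

The best exponent in Theorem 1 lies between $(k-1)/2$ and $O(k^2\log 2k)$. Is it $O(k)$, as on the ball? Our proof pays one factor of $k$ for the sample in Lemma 3 and a factor of $k\log 2k$ for the number of blocks.

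For fixed rank, is time $poly(n,1/\epsilon)$ possible from random examples alone? By Corollary 5, the number of examples is not the obstacle.

Our query algorithm outputs a branching program. Can a polynomial-time algorithm find a short list of half-spaces, or an approximation to $V$ good enough to replace it in Corollary 5(a)?
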